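# A Short Proof of the Convergence Rate of the Adaptive Momentum Coefficient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Rashidi, Ahmadi, An and Wang for the *Adaptive Momentum Coefficient* (AMoC) method on convex functions with Lipschitz gradients. The proof rests on one observation: the auxiliary sequence in their theorem falls by at least $\beta$ at every step, where $\beta$ is the adaptivity parameter. The bound then follows from a single telescoping inequality, with the original constants and averaging weights, on the whole stated range of learning rates. The formula for the adaptive coefficient is never substituted, so the nonlinear estimates of the original proof are not needed.

**Keywords:** Adaptive Momentum · Heavy Ball · Convex Optimization · Convergence Rate

## 1 Introduction

The Heavy Ball method [5] adds a fixed multiple of the previous update to each gradient step. Rashidi et al. [6] let this multiple depend on the angle between the gradient and the previous update. For the resulting method, AMoC, they bound the error of a weighted average of the first $T$ iterates, extending the Heavy Ball bound of Ghadimi et al. [3].

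Their proof, the only one we know of, carries the angle through the analysis. After summing over the iterations, it substitutes the formula for the coefficient and applies Jensen's inequality to $x/(1-\beta x)$, with weights that depend on the trajectory. It then estimates the resulting nested fraction by monotonicity and summation by parts.

In this work, we replace these steps with a two-line induction on the auxiliary sequence. The induction shows that the sequence falls by at least $\beta$ per step. The largest permitted learning rate costs at most $\beta$ times the current optimality gap per step. The two effects cancel, and what remains telescopes. This cancellation also covers the top of the learning rate range, where the original proof drops a term that can be positive.

Section 2 collects the standard facts we use, and section 3 recalls the method. Section 4 states the results, and section 5 compares the proof with earlier ones. The complete proof is in Appendix A. Appendix B is a supplement on the convention used at the first step.

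## 2 Background

Throughout, $f:\mathbb{R}^D\to\mathbb{R}$ is convex and differentiable, has $L$-Lipschitz gradients, and has a minimizer $\theta^*$. For iterates $\theta_1,\theta_2,\dots$, with $\theta_0=\theta_1$, we write

$$g_k=\nabla f(\theta_k),\qquad d_k=\theta_k-\theta_{k-1},\qquad \Delta_k=f(\theta_k)-f(\theta^*)\ge 0.$$

**Smooth convex functions.** The only result we quote is the textbook inequality [4, Theorem 2.1.5]: for all $x,y$,

$$\frac{1}{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\nabla f(x)\cdot(y-x)\le\frac L2\|y-x\|^2. \tag{1}$$

The choices $(x,y)=(\theta_k,\theta^*)$ and $(\theta_k,\theta_{k-1})$ give

$$g_k\cdot(\theta_k-\theta^*)\ge\Delta_k+\frac{\|g_k\|^2}{2L},\qquad g_k\cdot d_k\ge\Delta_k-\Delta_{k-1}, \tag{2}$$

and the choice $(\theta^*,\theta_k)$ gives

$$\frac{\|g_k\|^2}{2L}\le\Delta_k\le\frac L2\|\theta_k-\theta^*\|^2. \tag{3}$$

**Momentum methods.** With learning rate $\epsilon>0$ and momentum coefficients $\gamma_k$, the iterates start from $d_1=0$ and follow

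$$d_{k+1}=\gamma_kd_k-\epsilon g_k. \tag{4}$$

Heavy Ball is the case of a constant coefficient $\gamma_k=\mu$.

## 3 The Adaptive Coefficient

Let $0\le\beta<1$ and $0<\mu<1/(1+\beta)$. AMoC is the iteration (4) with

$$\gamma_k=\mu\big(1-\beta\,\bar g_k\cdot\bar d_k\big),$$

where a bar denotes normalization to unit length. We take the inner product to be $0$ when either vector vanishes, so that $\gamma_1=\mu$. All we use about the coefficients is

$$\mu(1-\beta)\le\gamma_k\le\mu(1+\beta),\qquad \gamma_1\ge\mu. \tag{5}$$

The inner product at $d_1=0$ is left unspecified in [6], and it has no effect on the iterates. Appendix B shows that, for sufficiently small $\beta$, the bound below holds whichever value in $[-1,1]$ is assigned to it.

## 4 Convergence Analysis

The bound is expressed through the following sequence from [6].

**Definition.** *The sequence $\{\lambda_k\}$ and the weights $\{w_k\}$ are given by*

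$$\lambda_1=\frac{\mu(1-\beta)}{1-\mu(1-\beta)},\qquad w_k=\frac{\lambda_k}{\gamma_k}=1+\lambda_{k+1}. \tag{6}$$

**Lemma.** *Let $T\ge1$.*

*(a) The terms $\lambda_1,\dots,\lambda_{T+1}$ are positive for every $\beta$ below a positive threshold that depends only on $\mu$ and $T$.*

*(b) Whenever they are positive, $\lambda_{k+1}\le\lambda_k-\beta$ for $k=1,\dots,T$.*

*Proof.* Given in Appendix A.

Part (a) is the lemma of [6], which we reprove. It gives the meaning of "sufficiently small $\beta$" in their theorem, and we require no further smallness. Part (b) is the new ingredient.

**Theorem** (Rashidi et al. [6]). *Let $\beta$ be small enough that $\lambda_1,\dots,\lambda_{T+1}$ are positive, and let $0<\epsilon\le\frac{\mu(1+\beta)}{L\lambda_1}$. Then the average $\tilde\theta_T=\big(\sum_{k=1}^Tw_k\theta_k\big)/\big(\sum_{k=1}^Tw_k\big)$ of the AMoC iterates satisfies*

$$f(\tilde\theta_T)-f(\theta^*)\le\frac{\|\theta_1-\theta^*\|^2}{2T(1+\lambda_{T+1})}\Big(\frac1\epsilon+\frac{\lambda_1^2L}{\mu}\Big). \tag{7}$$

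*Proof.* Given in Appendix A.

The proof applies to any rule for choosing coefficients that obeys (5). The statement in [6] also lists $\mu=0$, where its formulas read $0/0$. The method is then gradient descent, and the proof applies with $\beta=\lambda_k=0$, $w_k=1$ and $\epsilon\le1/L$, reading $\lambda_1/\mu$ as $1$.

The dependence of $\beta$ on $T$ cannot be removed from this statement. For fixed $\beta>0$, part (b) forces some $\lambda_k\le0$. By (6), $1+\lambda_{T+1}\le0$ for all $T\ge k$, so the right side of (7) is negative or undefined when $\theta_1\ne\theta^*$.

## 5 Related Work

We discuss the sources of our argument first, and then the original proof.

### 5.1 Heavy Ball Analyses

Ghadimi et al. [3] prove the case $\beta=0$ by following the point $\theta_k+\frac{\mu}{1-\mu}d_k$. We take from them this change of variables, the use of (2), and the idea of charging an excess gradient term to the optimality gap. In their analysis, that charge leads to a second case with a weaker bound. Here it is absorbed by the fall of $\lambda_k$.

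The time-varying point $\theta_k+\lambda_kd_k$ is used in [6] and in the iterate-averaging form of momentum of Sebbouh et al. [7]. Potentials that add a multiple of the previous optimality gap to its squared distance from $\theta^*$ are standard [2, 3, 7]. The time-varying results there concern prescribed schedules and the last iterate, and do not state (7).

### 5.2 Angle-based Momentum

Other methods, such as DEAM [1], also set the momentum weight from an angle, but with different updates. The closest work is the proof in [6], which begins with the same expansion of a squared norm as ours. The arguments then differ in two places.

First, [6] bounds the sum of the terms $w_k\lambda_k\,g_k\cdot d_k$ through the function $x/(1-\beta x)$, as described in section 1. This takes up about half of that proof and uses the monotonicity of $\{\lambda_k\}$, which is asserted without proof. In our argument, these terms are absorbed one step at a time.

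Second, [6] discards the term $\epsilon w_k(\epsilon w_k-1/L)\|g_k\|^2$. For $k=1$ and $g_1\neq0$, this term is positive when $\epsilon>\gamma_1/(L\lambda_1)$. Such learning rates lie in the stated range unless one stipulates $\gamma_1=\mu(1+\beta)$. We keep the term. Part (b) of the Lemma pays for it and also supplies the monotonicity.

## 6 Conclusions

We proved the AMoC convergence theorem from one scalar inequality, $\lambda_{k+1}\le\lambda_k-\beta$, and one telescoping sum. The argument gives the stated bound on the full range of learning rates. It also shows that the guarantee comes from the range of the adaptive coefficient, so it carries over to other rules satisfying (5).

## A Proofs

**Lemma.** *(a) The terms $\lambda_1,\dots,\lambda_{T+1}$ are positive for every $\beta$ below a positive threshold that depends only on $\mu$ and $T$. (b) Whenever they are positive, $\lambda_{k+1}\le\lambda_k-\beta$ for $k=1,\dots,T$.*

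*Proof.* (a) Each of these terms is a function of $(\beta,\gamma_1,\dots,\gamma_T)$ that is continuous at $(0,\mu,\dots,\mu)$, where it equals $\mu/(1-\mu)>0$. Since $|\gamma_k-\mu|\le\beta$, the claim follows.

(b) Note that $\frac1{\mu(1-\beta)}=1+\frac1{\lambda_1}$. From $\gamma_1\ge\mu$ we get

$$\lambda_2\le\frac{\lambda_1}{\mu}-1=(1-\beta)\lambda_1-\beta.$$

This settles $k=1$ and gives $\lambda_2\le(1-\beta)\lambda_1$. If $0<\lambda_k\le(1-\beta)\lambda_1$, then $\gamma_k\ge\mu(1-\beta)$ gives

$$\lambda_{k+1}\le\lambda_k+\frac{\lambda_k}{\lambda_1}-1\le\lambda_k-\beta, \tag{8}$$

and the claim follows by induction. ∎

**Theorem.** *If $\lambda_1,\dots,\lambda_{T+1}$ are positive and $0<\epsilon\le\frac{\mu(1+\beta)}{L\lambda_1}$, then (7) holds.*

*Proof.* By (5) and part (b), $\lambda_1/\mu\ge w_1\ge\dots\ge w_T>0$. Hence $\epsilon w_k\le(1+\beta)/L$ for $1\le k\le T$.

Put $z_k=\theta_k-\theta^*+\lambda_kd_k$. By (4) and (6),

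$$z_{k+1}=\theta_k-\theta^*+w_kd_{k+1}=z_k-\epsilon w_kg_k.$$

Expanding the square, then using (2), (3) and part (b) in turn,

$$\begin{aligned}
\frac{\|z_k\|^2-\|z_{k+1}\|^2}{2\epsilon w_k}
&=g_k\cdot(\theta_k-\theta^*)+\lambda_k\,g_k\cdot d_k-\frac{\epsilon w_k}{2}\|g_k\|^2\\
&\ge\Delta_k+\lambda_k(\Delta_k-\Delta_{k-1})-\frac{\beta}{2L}\|g_k\|^2\\
&\ge\Delta_k+(\lambda_k-\beta)\Delta_k-\lambda_k\Delta_{k-1}\\
&\ge\Delta_k+\lambda_{k+1}\Delta_k-\lambda_k\Delta_{k-1}.
\end{aligned} \tag{9}$$

Multiply by $w_k$ and use $w_k\le w_{k-1}$ in the last term, with $w_0=w_1$. This gives

$$w_k\Delta_k\le V_k-V_{k+1},\qquad\text{where}\quad V_k=\frac{\|z_k\|^2}{2\epsilon}+w_{k-1}\lambda_k\Delta_{k-1}\ge0.$$

Now sum over $k$. Using convexity and $w_k\ge w_T$ on the left, and $\Delta_0=\Delta_1$, (3) and $w_1\le\lambda_1/\mu$ on the right,

$$Tw_T\big(f(\tilde\theta_T)-f(\theta^*)\big)\le\sum_{k=1}^Tw_k\Delta_k\le V_1\le\frac{\|\theta_1-\theta^*\|^2}{2}\Big(\frac1\epsilon+\frac{\lambda_1^2L}{\mu}\Big).$$

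Since $w_T=1+\lambda_{T+1}$, this is (7). ∎

## B The Inner Product at the First Step

This supplement is not used in Appendix A. Condition (5) covers every convention that assigns a value in $[-1,0]$ to the undefined product $\bar g_1\cdot\bar d_1$. A positive value leaves the iterates unchanged but alters the weights. We check that the bound survives this as well.

**Proposition.** *Drop the condition $\gamma_1\ge\mu$ from (5). For every $\beta$ below a positive threshold that depends only on $\mu$ and $T$, (7) still holds for all $0<\epsilon\le\frac{\mu(1+\beta)}{L\lambda_1}$.*

*Proof.* Put $R=\|\theta_1-\theta^*\|$ and $c=\mu/(1-\mu)^2$. Write $o(1)$ for quantities that tend to $0$ with $\beta$, at a rate depending only on $\mu$ and $T$.

Part (a) of the Lemma still applies. The first inequality in (8) then shows inductively that $\lambda_{k+1}\le\lambda_k\le\lambda_1$, so $w_k\ge w_T$ for $k\le T$. By continuity,

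$$w_k=\frac1{1-\mu}+o(1),\quad w_k\lambda_k=c+o(1),\quad \frac{\lambda_1^2}{\mu}=c+o(1),\quad \epsilon L\le1-\mu+o(1).$$

In particular, $\epsilon L\le1$ for small $\beta$. By (4), the quantity $\|\theta_k-\theta^*\|+\|d_k\|$ then at most triples at each step. Thus $\Delta_k$ and $\|g_k\|^2/L$ are at most $9^TLR^2$ for $k\le T$.

By (1), we may add $\|g_k-g_{k-1}\|^2/(2L)$ to the right side of the second inequality in (2). Apply (2), so strengthened, to the first line of (9), multiply by $w_k$, and sum:

$$\frac{R^2}{2\epsilon}\ge\sum_{k=1}^Tw_k\Delta_k+c\Big[\Delta_T-\Delta_1+\frac1{2L}\sum_{k=2}^T\|g_k-g_{k-1}\|^2\Big]-o(1)LR^2.$$

We have $\Delta_T\ge\|g_T\|^2/(2L)$ by (3), and $\Delta_1\le R\|g_1\|-\|g_1\|^2/(2L)$ by (2). Also, Cauchy–Schwarz gives $\|g_T\|^2+\sum_{k=2}^T\|g_k-g_{k-1}\|^2\ge\|g_1\|^2/T$. The bracket is therefore at least

$$\frac{T+1}{T}\cdot\frac{\|g_1\|^2}{2L}-R\|g_1\|\ge-\frac{T}{T+1}\cdot\frac{LR^2}{2}.$$

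Consequently,

$$Tw_T\big(f(\tilde\theta_T)-f(\theta^*)\big)\le\sum_{k=1}^Tw_k\Delta_k\le\frac{R^2}{2}\Big(\frac1\epsilon+\Big(\frac{cT}{T+1}+o(1)\Big)L\Big).$$

For small $\beta$, the factor $\frac{cT}{T+1}+o(1)$ is less than $\lambda_1^2/\mu=c+o(1)$, which gives (7). ∎
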